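\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,xspace,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bI}{\bm{I}}
\newcommand{\one}{\bm{1}}
\newcommand{\xb}{\overline{\bm{x}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
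\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\clip}{\mathsf{Clip}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\pdp}{\texttt{PORTER-DP}\xspace}
\newcommand{\pas}{\texttt{PORTER-AS}\xspace}
\allowdisplaybreaks

\title{The Price of Smooth Gradient Clipping\\ in Private Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private gradient methods limit the influence of each sample by clipping, and the smooth operator $\tau\g/(\tau+\|\g\|_2)$ is often treated as interchangeable with the piece-wise linear one. This paper determines what the exchange costs. Let $\phi$ be the baseline error due to privacy, and suppose that the sample gradients have bounded $p$-th moments. We allow arbitrary adaptive thresholds, noise schedules and post-processing. We prove that the smooth operator multiplies the minimax error of gradient estimation and of convex optimization by $\Theta(\min\{p,\log(1/\phi)\}^2)$. For estimating bounded gradients, the factor is $(4/\pi^3+o(1))\log^2(1/\phi)$. Every operator whose profile is bounded and analytic in a sector also loses an unbounded factor. For the decentralized nonconvex algorithm \pdp the loss is polynomial: with bounded gradients, its best-tuned utility is $\Theta(\phi^{2/3})$ under smooth clipping and $O(\phi)$ under piece-wise linear clipping. A variant with random thresholds and alternating signs removes the polynomial loss.
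\end{abstract}

\section{Introduction}

Consider $n$ agents that communicate over a graph in order to solve
\begin{align}
\min_{\x\in\R^d} f(\x):=\frac1n\sum_{i=1}^n f_i(\x),
\qquad f_i(\x)=\frac1m\sum_{\bm z\in\cZ_i}\ell(\x;\bm z).
\end{align}
Here $\ell$ is a differentiable loss, and agent $i$ wants to keep its $m$ samples $\cZ_i$ private. The usual approach \cite{abadi} shrinks each sample gradient into a ball of radius $\tau$ and adds Gaussian noise proportional to $\tau$. Privacy then holds for every dataset, and assumptions on the gradients are needed only for accuracy.

Li and Chi \cite{lichi} combined this approach with gradient tracking and communication compression in the algorithm \pdp. They work with the first of the two operators
\begin{align}\label{eq:two}
\clip^\sm_\tau(\g)=\frac{\tau}{\tau+\|\g\|_2}\,\g,
\qquad
\clip^\pl_\tau(\g)=\min\Big\{1,\frac{\tau}{\|\g\|_2}\Big\}\,\g,
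\end{align}
and point to the resemblance between them \cite[Remark 1 and Figure 1]{lichi}. However, the smooth operator changes every nonzero gradient, and their guarantee for bounded gradients is proved with the operator removed \cite[Theorem 2]{lichi}. This leads to the following question.
\begin{center}
\emph{At the same privacy level, can one learn as much from smoothly clipped gradients\\ as from piece-wise linearly clipped ones?}
\end{center}
Comparing the biases at one threshold does not answer it. The threshold can be raised, and measurements at several thresholds can be combined so that their biases cancel. Without noise, such measurements determine the gradient exactly. The issue is how much noise the cancellation must amplify.

\subsection{Our contributions}

Following \cite{lichi}, let $\phi_m=\sqrt{d\log(1/\delta)}/(m\epsilon)$, where $(\epsilon,\delta)$ are the privacy parameters, and put $\phi=\phi_m/\sqrt n$. Suppose that the sample gradients have bounded $p$-th moments for some $2\le p\le\infty$. Our results are as follows.

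\begin{enumerate}
\item We study all protocols that adaptively release noisy averages of clipped gradients (Definition~\ref{def:protocol}). For both gradient estimation and convex optimization, the minimax errors of the two operators differ by the factor $\Theta(\min\{p,\log(1/\phi)\}^2)$ (Theorem~\ref{thm:rates}).

\item For estimating bounded gradients we find the leading constant: the factor is $(4/\pi^3+o(1))\log^2(1/\phi)$ (Theorem~\ref{thm:constant}). The optimal thresholds and weights are explicit. Other analytic profiles, such as $\tanh$, also lose a power of $\log(1/\phi)$ (Theorem~\ref{thm:analytic}).

\item For nonconvex problems, the best-tuned utility of \pdp with the smooth operator is $\Theta(\phi^{2/3})$ for every $p\ge2$. The piece-wise linear operator is polynomially better as soon as $p>2$. We propose \pas, which evaluates only the smooth operator and recovers the better exponent (Theorems~\ref{thm:porter} and~\ref{thm:saturation}).
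\end{enumerate}

Table~\ref{tab:summary} collects the rates. We are not aware of an earlier separation between the two operators that survives optimal tuning, or of one that survives arbitrary post-processing.

\begin{table}[htbp]
\centering
\caption{Errors at the same privacy level, with all scale parameters equal to one and $q=\min\{p,\log(1/\phi)\}$. The orders in the piece-wise linear column are familiar from centralized private learning and serve as baselines.}
\label{tab:summary}
\smallskip
\begin{tabular}{l|l|c|c}
\toprule
Task & Method & Piece-wise linear & Smooth\\
\midrule
Gradient estimation & best protocol & $\Theta(\phi^{1-1/p})$ & $\Theta(q^2\phi^{1-1/p})$\\[3pt]
Gradient estimation, $p=\infty$ & best protocol & $(1+o(1))\phi$ & $(\frac4{\pi^3}+o(1))\phi\log^2\frac1\phi$\\[3pt]
Convex excess risk & best protocol & $\Theta(\phi^{1-1/p})$ & $\Theta(q^2\phi^{1-1/p})$\\[3pt]
Nonconvex utility & \pdp & $O(\phi^{1-\frac1{2p-1}})$ & $\Theta(\phi^{2/3})$\\[3pt]
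Nonconvex utility & \pas & -- & $O(q^2\phi^{1-\frac1{2p-1}})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Smooth clipping.}
The closest works are \cite{yang,bu,lichi}. Yang et al.\ \cite{yang} analyzed private SGD with both operators, and identified a bias term for the smooth one that trades off against the noise. Bu et al.\ \cite{bu} proposed a rescaled smooth operator under the name automatic clipping, and proved convergence under symmetric gradient noise. Our hard instances are asymmetric, so they are consistent with that guarantee.

\paragraph{Clipping bias and its removal.}
The bias of the piece-wise linear operator is studied in \cite{chen,song}, and Koloskova et al.\ \cite{koloskova} proved tight bounds on it under bounded variance. Another line of work removes the bias by clipping the difference between a gradient and a running estimate, with either the piece-wise linear operator \cite{clip21,islamov} or the smooth one \cite{shulgin}. Those methods change the input of the operator. We keep the input fixed and ask what its output reveals.

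\paragraph{Private learning under moment bounds.}
The order $\phi^{1-1/p}$ is standard in private mean estimation \cite{barber,kamath}, and $\phi$ is the optimal order for private Lipschitz convex optimization \cite{bassily}. Das et al.\ \cite{das} obtained the nonconvex exponent $1-1/(2p-1)$ for centralized clipped SGD. Our consensus estimates follow the approach of \cite{beer,lichi}.

\paragraph{Extrapolation and optimal recovery.}
Cancelling bias across several parameter values is Richardson extrapolation, and replacing a series by one random term is also a known device \cite{rhee}. The duality between linear estimators and hardest instances is classical \cite{donoho}. Lemma~\ref{lem:sampling} is in the style of the interpolation formulas behind Bernstein's inequality, and functions of the form $\cos\sqrt{u^2+a^2}$ are classical extremal functions of exponential type; see \cite{boas} for this theory. Trefethen \cite{trefethen} discusses the conditioning of analytic continuation, which is the source of our lower bounds.

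\subsection{Paper organization and notation}

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:alg} presents \pas. The theorems are stated in Section~\ref{sec:theory}, and their scope is discussed in Section~\ref{sec:conclusion}. The appendices contain the proofs.

Vectors and matrices are set in boldface. For $\bX\in\R^{d\times n}$, we write $\xb$ for the average of its columns and $\bX_\perp=\bX-\xb\one_n^\top$. The total variation of a signed measure $\nu$ is $\|\nu\|$. Logarithms are natural. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which in particular do not depend on $p$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Gradient clipping.}
It is convenient to describe an operator by its effect on norms.

\begin{definition}[Clipping operator]
A \emph{profile} is a continuous nondecreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$ and $\sup\psi=1$. Its clipping operator is
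\[
\clip^\psi_\tau(\g)=\tau\,\psi\big(\|\g\|_2/\tau\big)\,\g/\|\g\|_2,\qquad \clip^\psi_\tau(\bm0)=\bm0.
\]
\end{definition}
The operators in \eqref{eq:two} have the profiles $r/(1+r)$ and $\min\{r,1\}$.

\paragraph{Local differential privacy.}
Over $T$ iterations, \pdp adds noise of variance $T\tau^2\phi_m^2/d$ to each coordinate. The next definition keeps the same total budget and lets the agents spend it in any way.

\begin{definition}[Clip-and-perturb protocol]\label{def:protocol}
A \emph{$\psi$-protocol} makes a fixed finite number of releases, which may be arbitrarily large. Before each one, it uses the earlier releases and its own randomness to choose an agent $i$, a point $\x$, a threshold $\tau>0$ and a precision $\lambda>0$. It then observes
\begin{align}\label{eq:release}
\bm y=\frac1{m\tau}\sum_{\bm z\in\cZ_i}\clip^\psi_\tau\big(\nabla\ell(\x;\bm z)\big)+\cN(\bm0,\lambda^{-1}\bI_d).
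\end{align}
The precisions used on each agent must sum to at most $d/\phi_m^2$. The output is any function of the transcript.
\end{definition}

The average in \eqref{eq:release} has sensitivity $2/m$ for every profile. Hence a release has R\'enyi privacy loss at most $2a\lambda/m^2$ at order $a$. By adaptive composition \cite{feldman}, the total for each agent is at most $2a\epsilon^2/\log(1/\delta)$. This gives $(5\epsilon,\delta)$-local differential privacy in the sense of \cite{lichi} whenever $\epsilon\le\log(1/\delta)$. All operators are therefore compared under the same guarantee. Full-batch \pdp is one such protocol, and so are its variants with momentum or adaptive thresholds.

\paragraph{Mixing and compression.}
We use the setting of \cite{lichi}. The matrix $\bW$ respects the graph, satisfies $\bW\one_n=\bW^\top\one_n=\one_n$, and has mixing rate $\alpha=\|\bW-\frac1n\one_n\one_n^\top\|_{\mathsf{op}}<1$. The compressor satisfies $\E\|\cC(\x)-\x\|_2^2\le(1-\rho)\|\x\|_2^2$ for some $\rho\in(0,1]$. It acts on each column of a matrix with fresh randomness.

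\section{Proposed algorithm}\label{sec:alg}

We want a random multiple of the smooth operator that is bounded and nearly unbiased. For $j\ge1$, define
\begin{align}\label{eq:weights}
c_j=\frac4{\pi^2}\Big(\frac1{2j-1}+\frac1{2j+1}\Big)^2=\frac{4j^2}{\pi^2(j^2-1/4)^2},
\qquad \omega_j=\pi\sqrt{j^2-1/4}.
\end{align}
Expanding the square gives $\sum_jc_j=\frac4{\pi^2}\big(\frac{\pi^2}8+(\frac{\pi^2}8-1)+1\big)=1$. Given an amplitude $A>0$, the \emph{alternating rule} draws an index $J$ with $\Prob(J=j)=c_j$ and applies
\begin{align}\label{eq:rule}
\cT(\g)=(-1)^{J+1}\frac{A}{\tau_J}\clip^\sm_{\tau_J}(\g),
\qquad \tau_j=\frac{\pi A}{\omega_j^2}.
\end{align}
Its output has norm at most $A$, as does that of $\clip^\sm_A$. The latter has bias of order $\|\g\|_2^2/A$ on small inputs, while the bias of \eqref{eq:rule} vanishes faster than any power of $\|\g\|_2$.

\begin{lemma}[Bias of the alternating rule]\label{lem:bias}
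For every $\g\ne\bm0$,
\[
\|\E\,\cT(\g)-\g\|_2\le45\,\|\g\|_2\exp\Big(-\tfrac12\sqrt{A/\|\g\|_2}\Big).
\]
\end{lemma}

Algorithm~\ref{alg} places this rule inside the tracking and compression updates of \cite{lichi}, which we leave unchanged. We call the result \pas, for alternating signs. Mini-batches are sampled uniformly with replacement. All results also hold when the whole local dataset is used.

\begin{algorithm}[htbp]
\caption{\pdp \cite{lichi} and \pas}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} step sizes $\eta,\gamma$, amplitude $A$, batch size $b$, number of iterations $T$
\State \textbf{initialize:} $\bX^{(0)}=\bQ_x^{(0)}=\bV^{(0)}=\bQ_v^{(0)}=\bG^{(0)}=\bm0_{d\times n}$ and $\sigma^2=TA^2\phi_m^2/d$
\For{$t=1,\dots,T$}
\For{each agent $i$}
\State Draw a mini-batch $\cZ_i^{(t)}$ of size $b$
\State \textbf{Option I (\pdp):} set $\cT=\clip^\psi_A$
\State \textbf{Option II (\pas):} draw a fresh $\cT$ from \eqref{eq:rule}
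\State $\g_i^{(t)}=\frac1b\sum_{\bm z\in\cZ_i^{(t)}}\cT\big(\nabla\ell(\x_i^{(t-1)};\bm z)\big)+\bm e_i^{(t)}$, where $\bm e_i^{(t)}\sim\cN(\bm0,\sigma^2\bI_d)$
\EndFor
\State $\bQ_v^{(t)}=\bQ_v^{(t-1)}+\cC(\bV^{(t-1)}-\bQ_v^{(t-1)})$
\State $\bV^{(t)}=\bV^{(t-1)}+\gamma\bQ_v^{(t)}(\bW-\bI_n)+\bG^{(t)}-\bG^{(t-1)}$
\State $\bQ_x^{(t)}=\bQ_x^{(t-1)}+\cC(\bX^{(t-1)}-\bQ_x^{(t-1)})$
\State $\bX^{(t)}=\bX^{(t-1)}+\gamma\bQ_x^{(t)}(\bW-\bI_n)-\eta\bV^{(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

The index $J$ is independent of the data. Given $J$, the vector computed in Option II is a known multiple of the one that Option I computes with amplitude $\tau_J$. Both options therefore have the same sampling rate and the same ratio of noise to sensitivity, and the same privacy accounting applies to them.

\begin{remark}[The signs are necessary]
Let $h(r)=\sum_ja_j\,r/(\tau_j+r)$, with arbitrary thresholds and weights $a_j\ge0$ that sum to $A$. By the Cauchy--Schwarz inequality,
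\[
2h(\tfrac12)-h(1)=\sum_j\frac{a_j}{(2\tau_j+1)(\tau_j+1)}\ge\frac{h(1)^2}{2A}.
\]
So $|h(r)-r|\le B\le\frac12$ on $[0,1]$ forces $B\ge1/(24A)$. Random thresholds with positive weights do not improve the order of the bias.
\end{remark}

\section{Theoretical guarantees}\label{sec:theory}

After the assumptions, we give the limits that apply to all protocols in Section~\ref{sub:protocols}, and the guarantees for Algorithm~\ref{alg} in Section~\ref{sub:porter}.

\subsection{Assumptions}

\begin{assumption}[Bounded moments]\label{as:moment}
For some $p\in[2,\infty]$ and $G>0$, every $\x$ and $i$ satisfy
\[
\Big(\frac1m\sum_{\bm z\in\cZ_i}\|\nabla\ell(\x;\bm z)\|_2^p\Big)^{1/p}\le G.
\]
\end{assumption}
For $p=\infty$ the left side is a maximum, and this is the bounded gradient assumption. We never use it to calibrate the noise, because privacy has to hold even when it fails. The next assumption is needed only in Section~\ref{sub:porter}.

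\begin{assumption}[Smoothness and initial gap]\label{as:smooth}
Each $\nabla\ell(\cdot;\bm z)$ is $L$-Lipschitz, and $f(\bm0)-\inf f\le\Delta$.
\end{assumption}

\subsection{The price of smooth clipping for all protocols}\label{sub:protocols}

Define the minimax errors of gradient estimation and of convex optimization by
\begin{align*}
\mathsf R_p^\psi=\inf\sup\big(\E\|\widehat\g-\nabla f(\bm0)\|_2^2\big)^{1/2},
\qquad
\mathsf E_p^\psi=\inf\sup\Big(\E f(\widehat\x)-\min_{\|\x\|_2\le D}f(\x)\Big).
\end{align*}
The infima are over $\psi$-protocols, and the suprema are over problems satisfying Assumption~\ref{as:moment}. In $\mathsf E_p^\psi$, the losses are convex and $\|\widehat\x\|_2\le D$.

\begin{theorem}[Minimax rates]\label{thm:rates}
Let $2\le p\le\infty$ and $1/m\le\phi\le1/25$. Then
\begin{align*}
\mathsf R_p^\pl\asymp\mathsf E_p^\pl/D&\asymp G\phi^{1-1/p},\\
\mathsf R_p^\sm\asymp\mathsf E_p^\sm/D&\asymp G\phi^{1-1/p}\min\{p,\log(1/\phi)\}^2.
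\end{align*}
\end{theorem}

Under a second moment bound, the operators are thus equivalent up to a constant. They move apart as the tails become lighter. The condition $m\phi\ge1$ reads $d\log(1/\delta)\ge n\epsilon^2$. It is used only in the lower bounds, to represent a hard distribution by $m$ samples.

For bounded gradients, our upper and lower bounds agree to first order.

\begin{theorem}[Exact price for bounded gradients]\label{thm:constant}
Along any sequence of parameters with $\phi\to0$ and $m\phi\to\infty$,
\[
\mathsf R_\infty^\pl=(1+o(1))\,G\phi,
\qquad
\mathsf R_\infty^\sm=\Big(\frac4{\pi^3}+o(1)\Big)G\phi\log^2\frac1\phi.
\]
The second value is attained without adaptivity. Each agent spends a fraction $c_j$ of its budget at the threshold $G/\sinh^2(\omega_j/\kappa)$, where $\kappa=(\frac2\pi+o(1))\log(1/\phi)$, and the releases are combined with weights proportional to $(-1)^{j+1}c_j$.
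\end{theorem}

Here is the idea behind the constant. After the substitution $G/\tau=\sinh^2u$, the mean of a release is an even analytic function on the strip $|\Im u|<\pi/2$. It vanishes at $u=0$, and the gradient is $G$ times its coefficient of $u^2$. The width of the strip lets frequencies up to about $\kappa=\frac2\pi\log(1/\phi)$ rise above the noise. Recovering the coefficient of $u^2$ at this bandwidth amplifies the noise by $\kappa^2/\pi$.

Replacing $r/(1+r)$ by another analytic formula does not remove the loss.

\begin{theorem}[Analytic profiles]\label{thm:analytic}
Suppose that the profile $\psi$ extends to a bounded holomorphic function on the sector $\{z\ne0:|\arg z|<\vartheta\}$, where $0<\vartheta\le\pi$. Then there are $c,\phi_0>0$, depending only on $\psi$ and $\vartheta$, such that
\[
\mathsf R_\infty^\psi\ge c\,G\phi\,\big(\log(1/\phi)\big)^{2\vartheta/\pi}
\qquad\text{whenever }1/m\le\phi\le\phi_0.
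\]
\end{theorem}

The profiles $\tanh r$ and $r/\sqrt{1+r^2}$ satisfy the hypothesis for every $\vartheta<\pi/2$. Differentiability alone costs only a constant: a profile that is exactly linear with positive slope near zero attains $O(G\phi)$ at one large enough threshold.

\subsection{Convergence guarantees of \pdp and \pas}\label{sub:porter}

We measure stationarity and consensus together, by the utility
\[
\mathsf U=\frac1T\sum_{t=0}^{T-1}\E\,U_t,
\qquad U_t=\|\nabla f(\xb^{(t)})\|_2^2+\frac{L^2}n\|\bX_\perp^{(t)}\|_\F^2.
\]
Under Assumption~\ref{as:smooth}, a uniformly chosen local iterate has expected squared gradient norm at most $2\mathsf U$. Put $\chi=\sqrt{L\Delta}\,\phi/G$ and $\Gamma=96/(\rho(1-\alpha)^2)$.

\begin{theorem}[Upper bounds]\label{thm:porter}
Let Assumptions~\ref{as:moment} and~\ref{as:smooth} hold, and let $\chi\le1/25$. Run Algorithm~\ref{alg} with any batch size and
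\[
\gamma=\frac{\rho(1-\alpha)}{32},\qquad
T\ge\max\Big\{\frac1{\phi^2},\frac{\Gamma^4n\sqrt{L\Delta}}{G\phi}\Big\},\qquad
\eta=\frac{\sqrt{\Delta/L}}{A\phi T}.
\]
\begin{enumerate}[(i)]
\item \pdp with the smooth operator and $A=G\chi^{-1/3}$ has $\mathsf U\lesssim G^2\chi^{2/3}$.
\item \pdp with the piece-wise linear operator and $A=G\chi^{-\frac1{2p-1}}$ has $\mathsf U\lesssim G^2\chi^{1-\frac1{2p-1}}$.
\item Let $q=\min\{p,\log(1/\chi)\}$. \pas with $A=3q^2G\chi^{-\frac1{2q-1}}$ has $\mathsf U\lesssim q^2G^2\chi^{1-\frac1{2p-1}}$.
\end{enumerate}
\end{theorem}

The network and the compressor affect only the number of iterations. Part (i) does not improve with $p$, and the next theorem shows that no tuning changes this.

\begin{theorem}[Lower bound for \pdp with smooth clipping]\label{thm:saturation}
Let $m\ge3$, $L\Delta\ge G^2$ and $\chi\le1/25$. Fix any mixing matrix, any compressor and any positive parameters $\eta,\gamma,A,b,T$. There is a problem satisfying Assumption~\ref{as:smooth} and Assumption~\ref{as:moment} with $p=\infty$ on which \pdp with the smooth operator has
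\[
\mathsf U\gtrsim G^2\chi^{2/3}.
\]
\end{theorem}

In the hard problems, all agents hold the same data, so the dissimilarity assumption of \cite{lichi} is satisfied. Thus the removal of the smooth operator in \cite[Theorem 2]{lichi} matters: if it is kept, $\mathsf U$ cannot have order $\phi_m$ as $\phi_m\to0$ on a fixed network. There is no conflict with \cite[Theorem 3]{lichi}, whose bound does not fall below the standard deviation of the sample gradients.

\section{Conclusions}\label{sec:conclusion}

The two clipping operators have the same minimax rates under a second moment bound, but they separate when the gradients have lighter tails. At a single threshold, the smooth operator loses a power of the privacy parameter. Signed combinations of thresholds reduce the loss to $\min\{p,\log(1/\phi)\}^2$, which is optimal for gradient estimation and convex optimization.

The lower bounds of Section~\ref{sub:protocols} concern full-batch averages of clipped gradients. They do not cover releases of single samples, or methods that recenter a gradient before clipping it. We also do not claim that the factor $q^2$ in Theorem~\ref{thm:porter}(iii) is necessary for nonconvex problems. All comparisons are in the worst case, and we have not tested \pas numerically.

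\begin{thebibliography}{99}\small
\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.
\bibitem{barber} R.~F. Barber and J.~C. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.
\bibitem{bassily} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem{boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{bu} Z.~Bu, Y.-X. Wang, S.~Zha, and G.~Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. In \emph{NeurIPS}, 2023.
\bibitem{chen} X.~Chen, Z.~S. Wu, and M.~Hong. Understanding gradient clipping in private SGD: A geometric perspective. In \emph{NeurIPS}, 2020.
\bibitem{das} R.~Das, S.~Kale, Z.~Xu, T.~Zhang, and S.~Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. In \emph{ICML}, 2023.
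\bibitem{donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22(1), 1994.
\bibitem{feldman} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.
\bibitem{islamov} R.~Islamov, S.~Horv\'ath, A.~Lucchi, P.~Richt\'arik, and E.~Gorbunov. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682, 2025.
\bibitem{kamath} G.~Kamath, V.~Singhal, and J.~Ullman. Private mean estimation of heavy-tailed distributions. In \emph{COLT}, 2020.
\bibitem{clip21} S.~Khirirat, E.~Gorbunov, S.~Horv\'ath, R.~Islamov, F.~Karray, and P.~Richt\'arik. Clip21: Error feedback for gradient clipping. arXiv:2305.18929, 2023.
\bibitem{koloskova} A.~Koloskova, H.~Hendrikx, and S.~U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In \emph{ICML}, 2023.
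\bibitem{lichi} B.~Li and Y.~Chi. Convergence and privacy of decentralized nonconvex optimization with gradient clipping and communication compression. arXiv:2305.09896, 2023.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{rhee} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.
\bibitem{shulgin} E.~Shulgin, S.~Khirirat, and P.~Richt\'arik. Smoothed normalization for efficient distributed private optimization. arXiv:2502.13482, 2025.
\bibitem{song} S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta. Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783, 2020.
\bibitem{trefethen} L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics}, 60, 2020.
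\bibitem{yang} X.~Yang, H.~Zhang, W.~Chen, and T.-Y. Liu. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. arXiv:2206.13033, 2022.
\bibitem{beer} H.~Zhao, B.~Li, Z.~Li, P.~Richt\'arik, and Y.~Chi. BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. In \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:bias}}

We first prove a sampling formula and then apply it to the smooth profile. Throughout the appendices, $w(u)=\sqrt{u^2+\pi^2/4}$. The functions $\cos w(u)$ and $\sin w(u)/w(u)$ do not depend on the branch of the root, and they are even and entire.

\subsection{A sampling formula}

\begin{lemma}\label{lem:sampling}
Let $y\ge3$. Let $h$ be even and holomorphic near the strip $|\Im u|\le y$, with $h(0)=0$ and $|h|\le M$ on the strip. Then
\[
\Big|\frac{h''(0)}2-\frac1\pi\sum_{j\ge1}(-1)^{j+1}c_j\,h(\omega_j)\Big|\le2Me^{-y}.
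\]
\end{lemma}

\begin{proof}
Let $E(u)=\sin w(u)/w(u)$. Then $E(0)=2/\pi$. The zeros of $E$ are the points $\pm\omega_j$, and $E'(\omega_j)=(-1)^j\omega_j/(\pi j)^2$. Hence the odd function $h(u)/(u^3E(u))$ has residue $\pi h''(0)/4$ at zero. At each of $\pm\omega_j$, its residue is
\[
(-1)^j\frac{\pi^2j^2}{\omega_j^4}h(\omega_j)=(-1)^j\frac{c_j}4h(\omega_j).
\]
The sum of all residues is therefore $\pi/2$ times the difference to be bounded.

Integrate over the rectangle with sides $\Im u=\pm y$ and $\Re u=\pm(N+\frac12)\pi$, for an integer $N\ge1$. On this contour $|u|\ge3$, and the branch $w=u\sqrt{1+\pi^2/(4u^2)}$ satisfies $|w-u|\le\pi^2/(4|u|)<1$. In particular $|w|\le\frac43|u|$.

On the vertical sides $|\sin w|\ge|\sin\Re w|\ge\cos1$, so their contribution vanishes as $N\to\infty$. On the horizontal sides $|\sin w|\ge\sinh(y-1)\ge e^y/6$, so the integrand has modulus at most $8Me^{-y}/|u|^2$. Since $\int_\R(x^2+y^2)^{-1}\dd x=\pi/y$, the sum of the residues has modulus at most $8Me^{-y}/y$. Multiplying by $2/\pi$ and using $y\ge3$ completes the proof.
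\end{proof}

\subsection{Bias bounds}

Let $r=\|\g\|_2$, $y=\sqrt{A/r}$ and $h(u)=ru^2/(\pi A+ru^2)$. Then $h''(0)/2=r/(\pi A)$ and $h(\omega_j)=r/(\tau_j+r)$. Therefore
\[
\|\E\,\cT(\g)-\g\|_2=\Big|r-A\sum_j(-1)^{j+1}c_jh(\omega_j)\Big|.
\]
If $y<3$, this is at most $r+A\le10r\le45re^{-y/2}$. Suppose $y\ge3$. On the strip $|\Im u|\le y$ we have $\Re(\pi A+ru^2)\ge(\pi-1)A$, so $|h|\le1+\pi/(\pi-1)\le5/2$. Lemma~\ref{lem:sampling} bounds the bias by
\[
5\pi Ae^{-y}=5\pi ry^2e^{-y}\le45re^{-y/2},
\]
where we used $y^2e^{-y/2}\le16/e^2$. This proves Lemma~\ref{lem:bias}.

For later use, say that a rule $\cT$ has \emph{bias $B$} if, for all $\x$ and $i$,
\[
\Big\|\frac1m\sum_{\bm z\in\cZ_i}\E\,\cT(\nabla\ell(\x;\bm z))-\nabla f_i(\x)\Big\|_2\le B.
\]
Under Assumption~\ref{as:moment} and for $A\ge G$, the rules $\clip_A^\sm$, $\clip_A^\pl$ and \eqref{eq:rule} have the respective biases
\begin{align}\label{eq:biases}
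B^\sm=\frac{G^2}A,\qquad
B^\pl=G\Big(\frac GA\Big)^{p-1},\qquad
B^{\mathrm{as}}=45G\Big(\frac{3q^2G}A\Big)^{q-1}.
\end{align}
Here $q$ is any finite number in $[2,p]$, and $B^\pl=0$ when $p=\infty$. The first two follow from $r^2/(A+r)\le r^2/A$ and $(r-A)_+\le r^p/A^{p-1}$. For the third, apply $e^{-z}\le(k/(ez))^k$ with $k=2(q-1)$ to get $\exp(-\frac12\sqrt{A/r})\le(3q^2r/A)^{q-1}$, and average Lemma~\ref{lem:bias} over the samples.

\section{Proof of Theorem~\ref{thm:rates}}

The proof has four steps. We give the protocols, construct a signed measure that all thresholds nearly miss, turn such a measure into a lower bound, and choose the parameters. In this section $q=\min\{p,\log(1/\phi)\}$. Note that $q\ge2$ and $\phi^{-1/q}\le e\phi^{-1/p}$.

\subsection{Upper bounds}\label{app:upper}

With the piece-wise linear operator, each agent spends its whole budget at the threshold $A=G\phi^{-1/p}$. The average release, multiplied by $A$, has root mean squared error at most $A\phi+B^\pl\le2G\phi^{1-1/p}$.

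With the smooth operator, agent $i$ makes releases $\bm y_{i,j}$ at the point $\bm0$ for $j\le N$, with thresholds $\tau_j$ and precisions $c_jd/\phi_m^2$. The estimate is
\begin{align}\label{eq:estimator}
\widehat\g=\frac An\sum_{i=1}^n\sum_{j=1}^N(-1)^{j+1}c_j\,\bm y_{i,j}.
\end{align}
Its total variance is $A^2\phi^2\sum_{j\le N}c_j\le A^2\phi^2$. Its bias is at most $B^{\mathrm{as}}+A\sum_{j>N}c_j$. Take $A=3q^2G\phi^{-1/q}$ and let $N\to\infty$. This gives
\[
\mathsf R_p^\sm\le A\phi+B^{\mathrm{as}}=(3q^2+45)G\phi^{1-1/q}\lesssim q^2G\phi^{1-1/p}.
\]

For convex optimization, run $T$ steps of projected gradient descent from $\bm0$ and output the average iterate. At each step, every agent makes one release of precision $d/(T\phi_m^2)$, using either $\clip_A^\pl$ or the rule \eqref{eq:rule}. The resulting gradient estimate has bias at most the corresponding $B$, and second moment at most $A^2(1+T\phi^2)$. Summing the usual inequality for the squared distance to a minimizer bounds the expected excess risk by
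\[
\frac{D^2}{2\eta T}+\frac\eta2A^2(1+T\phi^2)+2DB.
\]
For $T\ge\phi^{-2}$ and the best $\eta$, this is at most $2D(A\phi+B)$. The same choices of $A$ give the upper bounds on $\mathsf E_p^\pl$ and $\mathsf E_p^\sm$.

\subsection{A measure hidden from every threshold}

\begin{lemma}\label{lem:measure}
For every $\kappa>0$, there is a signed measure $\nu$ on $[0,1]$ such that
\[
\|\nu\|\le2e^{\pi\kappa/2},\qquad
\int r\dd\nu(r)=\frac{\kappa^2}\pi,\qquad
\sup_{\tau>0}\Big|\int\frac r{\tau+r}\dd\nu(r)\Big|\le1.
\]
\end{lemma}

\begin{proof}
The map $u\mapsto s=\sinh^2u$ sends the strip $|\Im u|<\pi/2$ onto $\mathbb C\setminus(-\infty,-1]$, and identifies only $u$ with $-u$. The right side of
\[
S(\sinh^2u)=-\frac{2\cos w(\kappa u)}{1+\cosh u}
\]
is even, so it defines a holomorphic function $S$ on the slit plane. This function extends continuously to each side of the slit. It is real and bounded by one in modulus for $s\ge0$. Since $w(\kappa u)=\pi/2+\kappa^2u^2/\pi+O(u^4)$, we have $S(0)=0$ and $S'(0)=\kappa^2/\pi$.

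We next bound $S$ on the whole slit plane. The identity $2(\Im\sqrt z)^2=|z|-\Re z$ shows that $|\Im w(u)|\le|\Im u|$. Hence $|\cos w(\kappa u)|\le e^{\pi\kappa/2}$ on the strip. Also $\Re\cosh u>0$ there, so $|1+\cosh u|^2\ge1+|1+s|\ge|s|$. It follows that
\[
|S(s)|\le2e^{\pi\kappa/2}|s|^{-1/2}.
\]
Apply Cauchy's formula to the holomorphic function $S(s)/s$ on a keyhole contour around the slit. The large circle contributes nothing in the limit, and we obtain
\[
\frac{S(s)}s=\int_1^\infty\frac{\varrho(t)}{s+t}\dd t,
\qquad\varrho(t)=\frac{\Im S(-t+\mathrm i0)}{\pi t}.
\]
Let $\nu$ be the image of $\varrho(t)\dd t$ under $r=1/t$. Then
\[
\|\nu\|\le\frac2\pi e^{\pi\kappa/2}\int_1^\infty t^{-3/2}\dd t\le2e^{\pi\kappa/2}.
\]
Setting $s=0$ gives $\int r\dd\nu=S'(0)$. Setting $s=1/\tau$ gives $\int\frac r{\tau+r}\dd\nu=S(1/\tau)\in[-1,1]$.
\end{proof}

\subsection{From a measure to a lower bound}

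In the next lemma, $\phi$ enters only through the total precision $d/\phi^2$ available to the protocol. We may therefore treat $m$ and $\phi$ as separate parameters.

\begin{lemma}\label{lem:reduction}
Let $\psi$ be a profile. Let $\nu$ be a signed measure on $[0,1]$ with
\[
\|\nu\|\le M,\qquad\int r\dd\nu=\Lambda>0,\qquad\sup_{\tau>0}\Big|\int\psi(r/\tau)\dd\nu\Big|\le1.
\]
Let $K\ge2$ satisfy $KM\phi\le1$, and put $A=G\Lambda(KM\phi)^{-1/p}$. For each $\bth\in\R^d$ with $\|\bth\|_2\le KA\phi$, there is a problem with linear losses that satisfies Assumption~\ref{as:moment} and has $\nabla f\equiv\bth$. On this family, the output $\widehat\bth$ of every $\psi$-protocol obeys
\begin{align}\label{eq:reduction}
\sup_{\bth}\E\|\widehat\bth-\bth\|_2^2\ge\frac K{K+1}A^2\phi^2\,\sup_{t>0}\frac{\log(1+t)-\xi}t,
\qquad\xi=\frac4{(m\phi)^2}+\frac2{K-1}.
\end{align}
\end{lemma}

The supremum over $t$ is positive and nonincreasing in $\xi$. Taking $t=\sqrt\xi$ shows that it is at least $1-\frac32\sqrt\xi$.

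\begin{proof}
\emph{The datasets.} Let $R=G(KM\phi)^{-1/p}$, and let $\widetilde\nu$ be the image of $\nu$ under $r\mapsto Rr$. Then $\int r\dd\widetilde\nu=A$. Define
\[
\beta(\tau)=\frac1A\int\psi(r/\tau)\dd\widetilde\nu(r),\qquad\text{so that }|\beta(\tau)|\le\frac1A.
\]
Extend $\psi$ to an odd function on $\R$. Write $\bth=aA\bm v$ with $\|\bm v\|_2=1$ and $0\le a\le K\phi$.

Form a probability distribution on $[-R,R]$ from three parts: $a$ times the positive part of $\widetilde\nu$, the mirror image of $a$ times its negative part, and the remaining mass at zero. This is possible because $aM\le1$. The distribution has mean $aA$, and its $L^p$ norm is at most $R(KM\phi)^{1/p}=G$. The mean of $\psi(r/\tau)$ under it is $aA\beta(\tau)$.

Let $z_k$ be the average of its quantile function over $((k-1)/m,k/m)$, for $k=1,\dots,m$. Give every agent the losses $z_k\langle\bm v,\x\rangle$. Then $\nabla f\equiv\bth$, and Assumption~\ref{as:moment} holds by Jensen's inequality. The function $\psi(\cdot/\tau)$ is monotone with values in $[-1,1]$, so its oscillations over the $m$ quantile cells sum to at most $2$. Consequently,
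\begin{align}\label{eq:rounding}
\Big\|\frac1{m\tau}\sum_{k=1}^m\clip_\tau^\psi(z_k\bm v)-\beta(\tau)\bth\Big\|_2\le\frac2m\qquad\text{for all }\tau>0.
\end{align}

\emph{An ideal experiment.} Define a joint law $\mathbb Q$ of $\bth$ and the transcript, including the protocol's own randomness, as follows. Draw $\bth\sim\cN(\bm0,(KA^2\phi^2/d)\bI_d)$, and run the protocol with the mean of each release replaced by $\beta(\tau)\bth$.

The choices $(\tau_k,\lambda_k)$ of the protocol are functions of the earlier transcript. Hence the posterior of $\bth$ is an isotropic Gaussian with precision
\[
\frac d{KA^2\phi^2}+\sum_k\lambda_k\beta(\tau_k)^2\le\frac{K+1}K\cdot\frac d{A^2\phi^2}=:\frac1{v_0}.
\]
Integrating against this posterior gives, for every $t>0$,
\begin{align}\label{eq:mgf}
\E_{\mathbb Q}\exp\Big(-\frac t{2v_0}\|\widehat\bth-\bth\|_2^2\Big)\le(1+t)^{-d/2}.
\end{align}

\emph{The real experiment.} Under $\Prob$, condition the same prior on $\|\bth\|_2\le KA\phi$, and run the protocol on the datasets above. By Markov's inequality, the conditioning event has probability at least $1-1/K$. The chain rule for relative entropy and \eqref{eq:rounding} give
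\[
\mathrm{KL}(\Prob\,\|\,\mathbb Q)\le\log\frac K{K-1}+\frac12\cdot\frac d{\phi^2}\cdot\frac4{m^2}\le\frac{d\xi}2.
\]
Apply the Donsker--Varadhan inequality $\E_\Prob Z\le\mathrm{KL}(\Prob\,\|\,\mathbb Q)+\log\E_{\mathbb Q}e^Z$ to the exponent in \eqref{eq:mgf}. It yields
\[
\frac t{2v_0}\E_\Prob\|\widehat\bth-\bth\|_2^2\ge\frac d2\big(\log(1+t)-\xi\big),
\]
which implies \eqref{eq:reduction}.
\end{proof}

\subsection{Lower bounds}

Take $K=2$. Since $m\phi\ge1$, we have $\xi\le6$, and Lemma~\ref{lem:reduction} gives $\mathsf R_p^\psi\gtrsim A\phi$.

For the piece-wise linear operator, let $\nu$ be the unit mass at $1$, with $M=\Lambda=1$. Then $A\gtrsim G\phi^{-1/p}$.

For the smooth operator, use Lemma~\ref{lem:measure} with $\kappa=q/\pi$. Then $M=2e^{q/2}$, $\Lambda=q^2/\pi^3$ and $KM\phi\le4\sqrt\phi\le1$. Since $2\le q\le p$,
\[
A=\frac{q^2}{\pi^3}G\big(4e^{q/2}\phi\big)^{-1/p}\gtrsim q^2G\phi^{-1/p}.
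\]
This proves both lower bounds for estimation.

For convex optimization, put $m'=\lfloor m/2\rfloor\ge m/3$ and $\theta_0=2A\phi$. We have $\theta_0\le G$, because $\theta_0$ is the norm of the gradient of a problem satisfying Assumption~\ref{as:moment}. Give each agent the $m'$ linear losses of Lemma~\ref{lem:reduction}. Let each of its other losses be the convex radial function with gradient
\[
\frac{m'}{m-m'}\cdot\frac{\theta_0\,\x}{\max\{D,\|\x\|_2\}}.
\]
Assumption~\ref{as:moment} still holds. The added losses contribute a known term to each release. After subtracting it and rescaling, we have a protocol for the $m'$ linear losses whose precisions are no larger than before.

On the ball of radius $D$, up to an additive constant,
\[
f(\x)=\frac{m'}m\Big(\langle\bth,\x\rangle+\frac{\theta_0}{2D}\|\x\|_2^2\Big).
\]
Its minimizer $-D\bth/\theta_0$ lies in the ball. With $\widehat\bth=-\theta_0\widehat\x/D$, the excess risk equals $\frac{m'}m\frac D{2\theta_0}\|\widehat\bth-\bth\|_2^2$. Lemma~\ref{lem:reduction}, now with $\xi\le38$, gives $\mathsf E_p^\psi\gtrsim DA\phi$. This completes the proof.

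\section{Proof of Theorem~\ref{thm:constant}}

By rescaling, assume $G=1$.

\subsection{Lower bounds}

Apply Lemma~\ref{lem:reduction} with $p=\infty$ and $K=\log(1/\phi)$. Then $\xi\to0$, so $\mathsf R_\infty^\psi\ge(1-o(1))\Lambda\phi$. For the piece-wise linear operator, the unit mass at $1$ gives $\Lambda=1$. For the smooth operator, use Lemma~\ref{lem:measure} with
\[
\kappa=\frac2\pi\log\frac1{2K\phi}.
\]
Then $KM\phi=1$, and $\Lambda=\kappa^2/\pi=(4/\pi^3+o(1))\log^2(1/\phi)$.

\subsection{Upper bounds}

Appendix~\ref{app:upper} already gives $\mathsf R_\infty^\pl\le\phi$. For the smooth operator, let $\kappa\ge3$, $A=\kappa^2/\pi$ and $\tau_j=1/\sinh^2(\omega_j/\kappa)$. For $r\in[0,1]$, put
\[
h(u)=\frac{r\sinh^2(u/\kappa)}{1+r\sinh^2(u/\kappa)}.
\]
Then $h''(0)/2=r/\kappa^2$ and $h(\omega_j)=r/(\tau_j+r)$.

We bound $h$ on the strip $|\Im u|\le y:=\pi\kappa/2-1$. Write $u/\kappa=a+\mathrm ib$ and
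\[
z=\cosh(u/\kappa)=\cosh a\cos b+\mathrm i\sinh a\sin b.
\]
Then $|\arg z|\le|b|$ and $|z|\ge\cos b$. The denominator of $h$ is $(1-r)+rz^2$. Multiplying it by $e^{-\mathrm i\arg z}$ and taking the real part gives
\[
|(1-r)+rz^2|\ge\cos(\arg z)\big(1-r+r|z|^2\big)\ge\cos^3b\ge\sin^3(1/\kappa).
\]
Thus $|h|\le1+\sin^{-3}(1/\kappa)\le2\kappa^3$. Lemma~\ref{lem:sampling}, multiplied by $\kappa^2$, yields
\[
\sup_{0\le r\le1}\Big|r-A\sum_j(-1)^{j+1}c_j\frac r{\tau_j+r}\Big|\le11\kappa^5e^{-\pi\kappa/2}.
\]
Use the estimator \eqref{eq:estimator} with these thresholds, and take $N$ so large that $A\sum_{j>N}c_j\le\phi$. Then
\[
\mathsf R_\infty^\sm\le\frac{\kappa^2}\pi\phi+11\kappa^5e^{-\pi\kappa/2}+\phi.
\]
Choose $\kappa=\frac2\pi\big(\log\frac1\phi+5\log\log\frac1\phi\big)$. The last two terms are $O(\phi)$, and the first is $(4/\pi^3+o(1))\phi\log^2(1/\phi)$.

\section{Proof of Theorem~\ref{thm:analytic}}

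We obtain the measure required by Lemma~\ref{lem:reduction} from duality. Let $M=1/(2\phi)$, and define a seminorm on the real space $C[0,1]$ by
\[
N(g)=\inf\Big\{\sum_j|a_j|+M\Big\|g-\sum_ja_j\psi(\cdot/\tau_j)\Big\|_\infty\Big\},
\]
where the infimum is over finite real combinations. Write $\mathrm{id}(r)=r$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ with $\int r\dd\nu=N(\mathrm{id})$ and $|\int g\dd\nu|\le N(g)$ for all $g$. In particular, $\|\nu\|\le M$ and $|\int\psi(r/\tau)\dd\nu|\le1$ for all $\tau$. Lemma~\ref{lem:reduction} with $K=2$ gives $\mathsf R_\infty^\psi\gtrsim G\phi N(\mathrm{id})$.

Let $C$ bound $|\psi|$ on the sector, and put
\[
\mu=\frac{2\vartheta}\pi\le2,\qquad z_0=\frac{\log M}9,\qquad\Lambda=\frac{z_0^\mu}{2C}.
\]
For small $\phi$, we have $z_0>1$ and $\Lambda\le\sqrt M$. It suffices to prove $N(\mathrm{id})\ge\Lambda$.

Suppose not. Then some combination has $\sum_j|a_j|\le\Lambda$ and approximates $\mathrm{id}$ within $M^{-1/2}$. On the half-plane $\Re z>0$, define the holomorphic function
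\[
\Phi(z)=\frac{z^\mu-\sum_ja_j\psi(z^\mu/\tau_j)}{\frac32z_0^\mu(1+z/z_0)^2}.
\]
The sum has modulus at most $z_0^\mu/2$, and $|1+z/z_0|^2\ge\max\{1,|z/z_0|^\mu\}$. Therefore $|\Phi|\le1$ everywhere and $|\Phi(z_0)|\ge1/12$. Moreover, $|\Phi|\le M^{-1/2}$ on $(0,1]$.

The two-constants theorem \cite{ransford} now gives $|\Phi(z_0)|\le M^{-\omega/2}$, where $\omega$ is the harmonic measure of $(0,1]$ at $z_0$ in the half-plane slit along $(0,1]$. The conformal map $z\mapsto\sqrt{z^2-1}$ shows that $\omega=\frac2\pi\arcsin(1/z_0)\ge2/(\pi z_0)$. Hence $|\Phi(z_0)|\le e^{-9/\pi}<1/12$, a contradiction.

\section{Proof of Theorem~\ref{thm:porter}}

We bound the consensus error, derive a descent inequality, and substitute the biases \eqref{eq:biases}. Since $(\bW-\bI_n)\one_n=\bm0$, induction gives, for any parameters,
\begin{align}\label{eq:average}
\overline{\bm v}^{(t)}=\overline\g^{(t)},\qquad\xb^{(t)}=\xb^{(t-1)}-\eta\,\overline\g^{(t)}.
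\end{align}

\subsection{Consensus errors}

For a random matrix, write $\|\bY\|=(\E\|\bY\|_\F^2)^{1/2}$.

\begin{lemma}\label{lem:gossip}
Let $\gamma=\rho(1-\alpha)/32$ and $\bY^{(0)}=\bQ^{(0)}=\bm0$. Suppose that
\[
\bQ^{(t)}=\bQ^{(t-1)}+\cC(\bY^{(t-1)}-\bQ^{(t-1)}),\qquad
\bY^{(t)}=\bY^{(t-1)}+\gamma\bQ^{(t)}(\bW-\bI_n)+\bU^{(t)},
\]
where $\|\bU^{(t)}\|\le u$ for all $t$. Then $\|\bY_\perp^{(t)}\|\le\Gamma u$ for all $t$.
\end{lemma}

\begin{proof}
Let $a_t=\|\bY_\perp^{(t)}\|$ and $b_t=\|\bY^{(t)}-\bQ^{(t)}\|$. The compressor gives $\|\bQ^{(t)}-\bY^{(t-1)}\|\le\sqrt{1-\rho}\,b_{t-1}$. Write
\[
\bQ^{(t)}(\bW-\bI_n)=\bY_\perp^{(t-1)}(\bW-\bI_n)+(\bQ^{(t)}-\bY^{(t-1)})(\bW-\bI_n).
\]
Using $\|\bW-\bI_n\|_{\mathsf{op}}\le2$ and the triangle inequality, we get
\begin{align*}
a_t&\le\big(1-\gamma(1-\alpha)\big)a_{t-1}+2\gamma b_{t-1}+u,\\
b_t&\le(1+2\gamma)\sqrt{1-\rho}\,b_{t-1}+2\gamma a_{t-1}+u\le(1-\rho/4)b_{t-1}+2\gamma a_{t-1}+u.
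\end{align*}
These recursions preserve the bounds $a_t\le3u/(\gamma(1-\alpha))=\Gamma u$ and $b_t\le u/\gamma$. For the second bound, note that $\rho/(4\gamma)=8/(1-\alpha)\ge6/(1-\alpha)+1$.
\end{proof}

Both options satisfy $\|\cT(\g)\|_2\le A$, so $\|\bG^{(t)}\|^2\le H^2:=nA^2(1+T\phi_m^2)$. Lemma~\ref{lem:gossip} gives $\|\bV_\perp^{(t)}\|\le2\Gamma H$, and then $\|\bV^{(t)}\|\le3\Gamma H$ by \eqref{eq:average}. A second application gives $\|\bX_\perp^{(t)}\|\le3\Gamma^2\eta H$. Since $T\phi_m^2\ge1$, the choice of $\eta$ yields
\begin{align}\label{eq:consensus}
\frac{L^2}n\|\bX_\perp^{(t)}\|^2\le18\Gamma^4L^2\eta^2A^2T\phi_m^2=\frac{18\Gamma^4nL\Delta}T.
\end{align}

\subsection{Function value descent and convergence rate}

Given the first $t$ iterations, the mean of $\overline\g^{(t+1)}$ is within $B+Ln^{-1/2}\|\bX_\perp^{(t)}\|_\F$ of $\nabla f(\xb^{(t)})$. Its second moment is at most $A^2(1+T\phi^2)\le2TA^2\phi^2$. Smoothness and Young's inequality give
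\[
\E f(\xb^{(t+1)})\le\E f(\xb^{(t)})-\frac\eta2\E\|\nabla f(\xb^{(t)})\|_2^2+\eta B^2+\frac{\eta L^2}n\|\bX_\perp^{(t)}\|^2+L\eta^2TA^2\phi^2.
\]
Sum over $t$ and apply \eqref{eq:consensus}. We obtain
\[
\mathsf U\le\frac{2\Delta}{\eta T}+2\eta TLA^2\phi^2+2B^2+\frac{54\Gamma^4nL\Delta}T
\le4GA\chi+2B^2+54G^2\chi.
\]
In all three parts $A\ge G$, so $\mathsf U\lesssim GA\chi+B^2$. Substituting \eqref{eq:biases} proves (i) and (ii). In (iii) it gives $\mathsf U\lesssim q^2G^2\chi^{1-1/(2q-1)}$. Either $q=p$, or $q=\log(1/\chi)$ and $\chi^{-1/(2q-1)}\le e$. The claim follows in both cases.

\section{Proof of Theorem~\ref{thm:saturation}}

The only fact we use about the network and the compressor is \eqref{eq:average}. Rescale so that $G=L=1$. Then $\Delta\ge1$ and $\chi=\sqrt\Delta\,\phi$. Write $\tau=A$ for the threshold and put $s=\chi^{1/3}$, so that $s^2\le1/8$. We prove $\mathsf U\gtrsim s^2$ in three cases that cover all parameters. In each case, all agents hold the same data.

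In the first two cases, the losses depend only on the first coordinate $x$. They are built from functions $\varphi_{a,c}$ with
\[
\varphi_{a,c}'(x)=\min\{a,\max\{0,x+a+c\}\},\qquad a>0,\ c\ge0.
\]
This derivative is $1$-Lipschitz and equals $a$ for $x\ge-c$. Also, $\varphi_{a,c}(0)-\inf\varphi_{a,c}=ac+a^2/2$.

\subsection{Small threshold}

Suppose $\tau\le1/s$. Let $k=\lfloor m/3\rfloor\ge m/5$ and $a=1/(4\tau+2)$. Take $k$ losses equal to $x$, take $2k$ losses equal to $-x/2+\varphi_{a,0}(x)$, and let the remaining losses be zero. Then $f=\frac{2k}m\varphi_{a,0}$, both assumptions hold, and $f'(x)\ge s/15$ for $x\ge0$.

Put $c=\tau/(\tau+1)$. A loss of the first kind has clipped derivative $c$. A loss of the second kind has derivative at most $-\tau/(2\tau+1)$ everywhere, so its clipped derivative is at most $-c/2$. Assign the values $\zeta=1,-\frac12,0$ to the three kinds. Let $\Sigma_t$ be the sum of $\zeta$ over all samples drawn up to time $t$. Wherever the local iterates are, \eqref{eq:average} gives
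\[
\overline x^{(t)}\ge-\frac{\eta c}{nb}\Sigma_t-\eta\sum_{j\le t}\overline e^{(j)},
\]
where $\overline x$ and $\overline e$ denote first coordinates.

For one draw, $\E\zeta=0$ and $\E\zeta^4/(\E\zeta^2)^2=m/(2k)\le3$. By independence, $\E\Sigma_t^4\le3(\E\Sigma_t^2)^2$. H\"older's inequality then gives $\E|\Sigma_t|\ge(\E\Sigma_t^2/3)^{1/2}$. Since $\Sigma_t$ is centered, we also have
\[
\tfrac12\E|\Sigma_t|=\E(-\Sigma_t)_+\le\big(\E\Sigma_t^2\cdot\Prob(\Sigma_t\le0)\big)^{1/2}.
\]
Hence $\Prob(\Sigma_t\le0)\ge1/12$. With full batches, $\Sigma_t=0$ and the same bound holds. The Gaussian term is symmetric and independent of $\Sigma_t$, so $\Prob(\overline x^{(t)}\ge0)\ge1/24$ for all $t$. Therefore $\mathsf U\gtrsim s^2$.

\subsection{Small total step size}

Suppose $\eta T\le\Delta/(2s^2)$ or $T=1$. Let every loss be $\varphi_{s,\Delta/(2s)}$. The initial gap is $\Delta/2+s^2/2\le\Delta$. If $T=1$, then $\mathsf U=s^2$. Otherwise, every clipped derivative is at most $s$, so
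\[
\overline x^{(t)}\ge-\frac\Delta{2s}-\eta\sum_{j\le t}\overline e^{(j)}.
\]
Thus $f'(\overline x^{(t)})=s$ with probability at least $1/2$, and $\mathsf U\ge s^2/2$.

\subsection{Large threshold and large total step size}

Suppose $\tau>1/s$, $\eta T>\Delta/(2s^2)$ and $T\ge2$. Let every loss be the radial function with gradient $\x/\max\{1,\|\x\|_2\}$. Both assumptions hold. The gradient norm is $|\x|_*:=\min\{\|\x\|_2,1\}$, which is subadditive in $\x$.

Let $k=\lceil1/\eta\rceil$ and $\bm n_t=\eta\sum_{j=t+1}^{t+k}\overline{\bm e}^{(j)}$. This is a centered isotropic Gaussian vector, and
\[
\E\|\bm n_t\|_2^2=(\eta k)(\eta T)\tau^2\phi^2\ge\frac{\Delta\phi^2}{2s^4}=\frac{s^2}2.
\]
Since $\E\|\bm n_t\|_2^4\le3(\E\|\bm n_t\|_2^2)^2$, the Paley--Zygmund inequality gives $\Prob(\|\bm n_t\|_2\ge s/2)\ge1/12$. Hence $\E|\bm n_t|_*\ge s/24$.

If $\eta>1$, then $k=1$ and $\xb^{(t+1)}=\bm y-\bm n_t$ with $\bm y$ independent of $\bm n_t$. Symmetry and the inequality $|\bm y-\bm n_t|_*+|\bm y+\bm n_t|_*\ge|\bm n_t|_*$ give $\E|\xb^{(t+1)}|_*\ge s/48$. As $T\ge2$, it follows that $\mathsf U\gtrsim s^2$.

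If $\eta\le1$, then $\eta k\le2$. Also $\eta T\ge4$, so $T\ge2k$. Clipping does not increase norms, so the average clipped gradient at $\bX^{(j)}$ has norm at most $\sqrt{2U_j}$. By \eqref{eq:average} and subadditivity,
\[
|\bm n_t|_*\le\sqrt{U_t}+\sqrt{U_{t+k}}+\eta\sum_{j=t}^{t+k-1}\sqrt{2U_j}.
\]
Take expectations and sum over $0\le t\le T-1-k$. This gives
\[
\frac T2\cdot\frac s{24}\le\big(2+\sqrt2\,\eta k\big)\sum_{t=0}^{T-1}\E\sqrt{U_t}\le5T\sqrt{\mathsf U}.
\]
Hence $\mathsf U\gtrsim s^2$ in this case as well, which completes the proof.

\end{document}
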